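\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Gradient Clipping in Private SGD without Symmetry:\\ Tight Bias Bounds from the Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wu and Hong proved that private SGD with gradient clipping converges when the gradient noise is nearly symmetric and often has norm below a quarter of the clipping threshold $c$. Without these conditions, the known error floor is $\min\{\sigma,\sigma^2/c\}$, where $\sigma^2$ is the total noise variance. We show that the floor of the same algorithm is polynomially smaller when the noise has large effective rank $r$, and we determine it up to absolute constants for every $c$, $\sigma$ and $r$. For small thresholds it is $\sigma r^{-1/3}$ for the best iterate, with asymptotically sharp constant one, and $\Theta(\sigma r^{-1/4})$ for a random iterate. Only second moments are assumed. We also strengthen the theorem for symmetric noise by replacing its small-ball probability with an angular quantity that does not decay with the dimension. Finally, we prove that Gaussian perturbation before clipping drives the bias to zero in every dimension, which answers a question left open by Chen, Wu and Hong.
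\end{abstract}

\section{Introduction}\label{sec:intro}

Differentially private stochastic gradient descent (DP-SGD) limits the influence of each training example before it adds Gaussian noise to an update \citep{abadi}. It does so by replacing each per-example gradient $z\in\R^d$ with
\[
\clip(z)=w(z)\,z,\qquad w(z)=\frac{c}{\max\{c,\|z\|\}} .
\]
The average of the clipped gradients need not be a descent direction. Even so, very small thresholds $c$ are common in successful private training \citep{bu}.

\citet{chen} explained this through symmetry. Let $\xi\sim p_t$ be the difference between a per-example gradient and the true gradient at the iterate $x_t$, and let $y_t=\|\nabla f(x_t)\|$. Their main result (Theorem 5) states that, in expectation and for any symmetric reference laws $\tilde p_t$,
\begin{equation}\label{eq:cwh}
\frac1T\sum_{t=1}^T \Pb_{\tilde p_t}\Big(\|\xi\|<\frac c4\Big)\min\Big\{y_t^2,\frac34cy_t\Big\}
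\le O\Big(\frac{c\sqrt{d\ln(1/\delta)}}{n\epsilon}\Big)+\frac1T\sum_{t=1}^TW_t ,
\end{equation}
where $W_t$ is a Wasserstein distance between $p_t$ and $\tilde p_t$. Assuming only $\E\|\xi\|^2\le\sigma^2$, \citet{koloskova} later showed that the gradient norm can be brought down to order $\min\{\sigma,\sigma^2/c\}$, and in general no further. Two examples show what these results miss.

\xhdr{Example 1.} Let $\xi$ be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$ with $d\ge2$, and let $c\le\sigma$. The noise is exactly symmetric, but the left side of \eqref{eq:cwh} is zero for $\tilde p_t=p_t$. The variance bound leaves a floor of order $\sigma$. We will see that there is no floor.

\xhdr{Example 2.} Choose a coordinate $j$ uniformly, and let $\xi=4e_j$ with probability $2/3$ and $\xi=-8e_j$ otherwise. Let $c=1$. For $d=1$ this is the first divergence example of \citet{chen}. As $d$ grows, the law stays far from symmetric and its variance stays equal to $32$. Yet $\|\E\clip(\xi)\|=1/(3\sqrt d)$ tends to zero.

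\vspace{2mm}
In both examples the noise is spread over many directions. We show that this property alone limits the harm that clipping can do, and we determine by how much.

\subsection{Our results}
Let $\cP(s,\sigma)$ be the class of mean-zero laws on $\R^d$ with
\[
\E\|\xi\|^2\le\sigma^2,\qquad \E\langle u,\xi\rangle^2\le s^2\quad\text{for all unit vectors }u .
\]
We assume $0<s\le\sigma\le s\sqrt d$ without loss of generality, and call $r=\sigma^2/s^2\in[1,d]$ the \emph{effective rank}. The case $r=1$ is the usual bounded-variance assumption. Define
\begin{equation}\label{eq:floors}
\beta=\min\Big\{(s^2\sigma)^{1/3},\ \frac s2\sqrt{\frac\sigma c},\ \frac{s\sigma}{4c}\Big\},
\qquad
\gamma=\min\Big\{\sqrt{s\sigma},\ s\sqrt{\frac\sigma c},\ \frac{s\sigma}{c}\Big\}.
\end{equation}

\xhdr{Convergence without symmetry.} For noise in $\cP(s,\sigma)$ and every threshold, unmodified DP-SGD has error floor at most $\beta$ at its best iterate and $O(\gamma)$ at a uniformly random iterate (Theorem~\ref{thm:main}). The remaining error is $O(\Delta+\sqrt{(c+\sigma)\Delta})$, where $\Delta=O(\sqrt{d\ln(1/\delta)}/(n\epsilon))$ is the privacy cost in \eqref{eq:cwh}. Table~\ref{tab} compares the floors with the variance bound.

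\xhdr{Matching lower bounds.} Both floors are attained up to absolute constants for all $s,\sigma,c$ and $d\ge2$ (Theorem~\ref{thm:lower}). In particular, the gap between the exponents $1/3$ and $1/4$ is a property of the algorithm.

\xhdr{A stronger theorem for nearly symmetric noise.} We prove \eqref{eq:cwh} with a larger left side (Corollary~\ref{cor:dom}). The new left side stays useful when every example is clipped. The only consequence of symmetry that we need is that $\E\clip(\xi)$ is small.

\xhdr{Perturbation in every dimension.} \citet{chen} proposed adding $\mathcal N(0,k^2I)$ noise before clipping. Their bound gives a vanishing floor as $k\to\infty$ only when $d=1$, and they left its improvement for $d>1$ open. We obtain the floor $O(s\sigma/(k\sqrt d))$ for large $k$ in every dimension (Theorem~\ref{thm:perturb}).

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Threshold & Variance bound & Best iterate ($\beta$) & Random iterate ($\gamma$)\\
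\midrule
$c\le\sigma r^{-1/2}$ & $\sigma$ & $\sigma r^{-1/3}$ & $\sigma r^{-1/4}$\\
$\sigma r^{-1/2}\le c\le\sigma r^{-1/3}$ & $\sigma$ & $\sigma r^{-1/3}$ & $\sqrt{\sigma^3/(rc)}$\\
$\sigma r^{-1/3}\le c\le\sigma$ & $\sigma$ & $\sqrt{\sigma^3/(rc)}$ & $\sqrt{\sigma^3/(rc)}$\\
$\sigma\le c$ & $\sigma^2/c$ & $\sigma^2/(c\sqrt r)$ & $\sigma^2/(c\sqrt r)$\\
\bottomrule
\end{tabular}
\caption{Error floors up to absolute constants. The variance bound is that of \citet{koloskova}. Every entry in the last two columns is tight.}
\label{tab}
\end{table}

\subsection{Related work}
The closest results are those of \citet{chen} and \citet{koloskova}. The lower bounds of the latter use one-dimensional noise, so they correspond to $r=1$. \citet{khah} prove high-probability convergence to a neighborhood for arbitrary thresholds under heavy-tailed noise. For large thresholds, it is known that the clipping bias can be bounded through the product of the trace and the operator norm of the second-moment matrix. This idea appears in the mean estimator of \citet{catoni} and in the analysis of convex clipped SGD by \citet{das}. We therefore do not claim the order $s\sigma/c$ of the bias in the last row of Table~\ref{tab} as new. Our main concern is the range $c\ll\sigma$, where typical gradients are clipped.

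For symmetric noise, \citet{bu} prove convergence after changing the clipping rule to a normalization with a stability constant. Their bound for plain normalization, which is the limit $c\to0$, does not go below $\sigma$. \citet{armacki} treat general nonlinearities for noise with a symmetric density that is positive near the origin. The bias can also be removed by error feedback \citep{zhang}, which changes both the algorithm and its privacy analysis.

Our estimates are related to the theory of the geometric median. The angular curvature behind Theorem~\ref{thm:angle} is familiar there \citep{cardot}. \citet{minsker} bound the distance between the mean and the geometric median by the smaller of $\sigma$ and $s$ times a ratio of negative moments, which they control through small-ball assumptions. We use their covariance argument in two places, marked below. Our bound $(s^2\sigma)^{1/3}$ needs no small-ball assumption.

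\section{Convergence of SGD with clipped gradient}\label{sec:sgd}

Let $f=\frac1n\sum_{i=1}^nf_i$ with differentiable $f_i:\R^d\to\R$. Assume that $\nabla f$ is $G$-Lipschitz and that $f(x_1)-\inf f\le D_f$. The individual losses need not be Lipschitz or have Lipschitz gradients. Let $p_x$ be the law of $\nabla f_i(x)-\nabla f(x)$ for uniform $i$. We study
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\alpha(g_t+Z_t),\qquad g_t=\frac1m\sum_{i\in S_t}\clip(\nabla f_i(x_t)),\qquad Z_t\sim\mathcal N(0,\nu^2I),
\end{equation}
where $S_t$ is a fresh uniform sample of $m$ indices. Non-private clipped SGD is the case $\nu=0$. Write
\[
y_t=\|\nabla f(x_t)\|,\qquad A(g,p)=\E_{\xi\sim p}\langle g,\clip(g+\xi)\rangle,\qquad H_K(y)=\frac{y^2}{K+y}.
\]
All our upper bounds use
\begin{equation}\label{eq:step}
\alpha=\sqrt{\frac{2D_f}{GT(c^2+d\nu^2)}},\qquad
\Delta=\sqrt{\frac{2D_fG}{T}\Big(1+\frac{d\nu^2}{c^2}\Big)},\qquad K=c+\sigma .
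\end{equation}

We follow the two-step plan of \citet{chen}: bound the average of $A$ from above, and then bound $A$ from below in terms of the gradient norm. The first step is the standard descent argument, which we need with a stopping time.

\begin{lemma}\label{lem:descent}
For every stopping time $\tau\le\infty$ of the iterates,
\[
\frac1T\sum_{t=1}^T\E\big[\mathbf 1_{\{t<\tau\}}A(\nabla f(x_t),p_{x_t})\big]\le c\Delta .
\]
\end{lemma}

Omitted proofs are in the appendix. The rest of this section carries out the second step.

\subsection{Angle-based analysis of the gradient distribution}

A clipped vector no longer carries its length, but it still turns when the true gradient is added to it. The next theorem measures the descent that this rotation produces.

\begin{theorem}\label{thm:angle}
Let $g=yu$ with $y\ge0$ and $\|u\|=1$, and let $\xi\in\R^d$. Put $M=\max\{c,\|\xi\|\}$ and $\omega=1-\langle u,\clip(\xi)\rangle^2/c^2\in[0,1]$. Then
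\[
\langle g,\clip(g+\xi)-\clip(\xi)\rangle\ \ge\ \Gamma(g,\xi):=\max\Big\{y\min\{y,\,c-\|\xi\|\},\ \frac{c\,\omega\,y^2}{2(M+y)}\Big\}.
\]
\end{theorem}

As in \citet{chen}, let $W_g(p,\tilde p)$ be the Wasserstein distance for the cost $|\langle g,\clip(g+\xi)-\clip(g+\xi')\rangle|$.

\begin{corollary}\label{cor:dom}
Let $\tilde p_t$ be laws, possibly depending on $x_t$, with $\E_{\tilde p_t}\clip(\xi)=0$. Then
\[
\frac1T\sum_{t=1}^T\E\,\E_{\xi\sim\tilde p_t}\Gamma(\nabla f(x_t),\xi)\le c\Delta+\frac1T\sum_{t=1}^T\E\,W_{\nabla f(x_t)}(p_{x_t},\tilde p_t).
\]
\end{corollary}
\begin{proof}
Coupling gives $A(g,p)\ge A(g,\tilde p)-W_g(p,\tilde p)$, and Theorem~\ref{thm:angle} gives $A(g,\tilde p)\ge\E_{\tilde p}\Gamma(g,\xi)$. Apply Lemma~\ref{lem:descent} with $\tau=\infty$.
\end{proof}

Every symmetric law is an admissible reference. Moreover, $\Gamma\ge0$ everywhere, and its first entry gives $\Gamma\ge\min\{y^2,\frac34cy\}$ when $\|\xi\|<c/4$. So Corollary~\ref{cor:dom} contains \eqref{eq:cwh}, with the value of $\Delta$ computed in Section~\ref{sec:dp}. The gain comes from the second entry.

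Call a law \emph{$(\theta,\eta)$-balanced} if
\[
\E\langle u,\clip(\xi)\rangle^2\le(1-\theta)c^2\ \text{ for all unit }u,
\qquad\text{and}\qquad \|\E\clip(\xi)\|\le\eta c .
\]
If also $\E\|\xi\|\le\sigma$, then Cauchy--Schwarz gives
\[
\E\frac{\omega}{M+y}\ge\frac{(\E\omega)^2}{\E[\omega(M+y)]}\ge\frac{\theta^2}{K+y}.
\]
By Theorem~\ref{thm:angle}, such a law satisfies
\begin{equation}\label{eq:balanced}
A(g,p)\ge c\Big(\frac{\theta^2}2H_K(\|g\|)-\eta\|g\|\Big).
\end{equation}
Symmetric laws have $\eta=0$. A law invariant under permutations and sign changes of the coordinates, as in Example~1, admits $\theta=1-1/d$ for every $c$. Any law in $\cP(s,\sigma)$ admits $\theta=3/4$ once $c\ge2s$. A law admits no positive $\theta$ only if it lies on one line through the origin and has $\|\xi\|\ge c$ almost surely. This is the situation in the second divergence example of \citet{chen}.

\subsection{Beyond symmetric distributions}

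We now drop every condition on the shape of the noise.

\begin{theorem}\label{thm:moment}
Let $p\in\cP(s,\sigma)$, $g\in\R^d$ and $y=\|g\|$, and let $\beta,\gamma$ be as in \eqref{eq:floors}.
\begin{enumerate}
\item If $y>\beta$, then $\displaystyle A(g,p)\ge\frac{c\,y\,(y-\beta)}{28(K+y)}$.
\item For every $y$, $\displaystyle A(g,p)\ge\frac c2\Big(H_K(y)-\frac{9\gamma^2}K\Big)$.
\end{enumerate}
\end{theorem}

Here is the intuition for the exponent $1/3$ when $c$ is small and $s\ll y\ll\sigma$. A typical example has noise of length $\sigma$ nearly orthogonal to $g$, so its clipped gradient has component about $cy/\sigma$ along $g$. An example whose gradient opposes $g$ can contribute $-c$, but at most a fraction $s^2/y^2$ of the examples can do so. The two effects balance at $y^3=s^2\sigma$. The proof reduces an arbitrary law to one with just these two kinds of examples.

\xhdr{Remark on the geometric median.} Let $Y$ have covariance $\Sigma$, and take $s^2=\|\Sigma\|$ and $\sigma^2=\tr\Sigma$. A minimizer $\mu_c$ of the expected Huber loss satisfies $\E\clip(Y-\mu_c)=0$, so part 1 gives $\|\E Y-\mu_c\|\le\beta$. The Huber loss divided by $c$ converges uniformly to the norm as $c\to0$. Hence the geometric median $\mu_0$, when unique, satisfies
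\[
\|\E Y-\mu_0\|\le\|\Sigma\|^{1/3}(\tr\Sigma)^{1/6}.
\]
For $d=1$ this is the inequality of \citet{hotelling}.

\section{DP-SGD with Gradient Clipping}\label{sec:dp}

The algorithm is unchanged, and so is its privacy guarantee. We recall it in the form used by \citet{chen}.

\begin{theorem}[Privacy; {\citealp[Theorem 1]{abadi}}]\label{thm:privacy}
There are constants $v_0,v$ such that, for $\epsilon\le v_0(m/n)^2T$ and $\delta>0$, DP-SGD is $(\epsilon,\delta)$-differentially private whenever $\nu^2\ge vc^2T\ln(1/\delta)/(n\epsilon)^2$.
\end{theorem}

Our convergence proofs hold for every $\nu$. With the smallest $\nu$ allowed above and any $T\ge(n\epsilon)^2/(d\ln(1/\delta))$, the quantity $\Delta$ in \eqref{eq:step} satisfies
\[
\Delta\le\sqrt{2(1+v)}\ \frac{\sqrt{D_fGd\ln(1/\delta)}}{n\epsilon}.
\]
This does not depend on $c$, and $\sqrt{2(1+v)}$ is at most the constant $(v+3)/2$ of \citet{chen}.

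\begin{theorem}[Convergence]\label{thm:main}
Run \eqref{eq:alg} with any threshold $c>0$, any batch size, and the step size \eqref{eq:step}. If $p_x\in\cP(s,\sigma)$ for all $x$, then
\begin{align}
\E\min_{t\le T}\|\nabla f(x_t)\|&\le\beta+28\Delta+\sqrt{28(c+\sigma)\Delta},\label{eq:best}\\
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|&\le12\gamma+2\Delta+\sqrt{2(c+\sigma)\Delta}.\label{eq:avg}
\end{align}
If instead every $p_x$ has $\E\|\xi\|\le\sigma$ and is $(\theta,\eta)$-balanced, with $\theta>0$ and $\eta\le\theta^2/4$, then
\begin{equation}\label{eq:sym}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|\le\frac4{\theta^2}\big(\eta(c+\sigma)+\Delta\big)+\frac2\theta\sqrt{(c+\sigma)\Delta}.
\end{equation}
\end{theorem}

\xhdr{Remark on the rate.} For exactly symmetric noise and $c$ a large enough multiple of $\sigma$, \eqref{eq:cwh} gives gradient norm $O(\Delta+\sqrt{\sigma\Delta})$. By \eqref{eq:avg}, the same rate holds for arbitrarily skewed noise at $c=\sigma$ once $r\ge\sigma/\Delta$. It holds at every $c\le\sigma$ once $r\ge(\sigma/\Delta)^2$.

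\xhdr{Remark on small thresholds.} For symmetric noise with $\theta$ bounded below, \eqref{eq:sym} gives that rate at every $c\le\sigma$, with no loss as $c\to0$. This covers Example~1. In Example~2 we have $\theta=1-1/d$ and $\eta=1/(3\sqrt d)$, so the floor is $O(1/\sqrt d)$.

\xhdr{Remark on the output.} The bounds \eqref{eq:avg} and \eqref{eq:sym} apply to a uniformly random iterate, which can be released at no further privacy cost. The bound \eqref{eq:best} describes the trajectory and does not say how to select the best iterate.

\section{Lower Bounds}\label{sec:lower}

An \emph{instance} consists of a starting point and finitely many differentiable losses, such that $f$ is bounded below, $\nabla f$ is Lipschitz, and $p_x\in\cP(s,\sigma)$ for all $x$. To isolate the floor, we fix an instance and consider any sequence of runs of \eqref{eq:alg}, with arbitrary batch sizes, along which
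\begin{equation}\label{eq:limit}
\alpha T\to\infty\qquad\text{and}\qquad\alpha(c^2+\nu^2)\to0 .
\end{equation}
The step size \eqref{eq:step} has $\alpha T=2D_f/(c\Delta)$ and $\alpha(c^2+d\nu^2)=c\Delta/G$, so \eqref{eq:limit} holds whenever $\Delta\to0$. At a fixed privacy level one can make $\Delta\to0$ by replicating the examples, which changes neither $f$ nor $p_x$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<s\le\sigma\le s\sqrt d$ and $c>0$.
\begin{enumerate}
\item There is an instance with convex losses on which
\[
\liminf\ \E\min_{t\le T}\|\nabla f(x_t)\|\ge\beta/4 .
\]
Write $\beta_1=(s^2\sigma)^{1/3}$. The factor $1/4$ can be replaced by any fixed $\lambda<1$ if (i) $\sigma/s$ and $\beta_1/c$ are large enough, or (ii) $c/\beta_1$ and $\sigma/c$ are large enough, or (iii) $c/\sigma$ is large enough.
\item There is an instance on which
\[
\liminf\ \frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|\ge\gamma/130 .
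\]
\end{enumerate}
\end{theorem}

Part 2 uses the fact that the mean clipped gradient need not be a gradient of the objective, and can push the iterates uphill. We build a periodic objective over which the iterates drift forever in one direction. They quickly climb gentle slopes, where the bias wins. They then slowly descend slopes of steepness $\gamma$, and these descents take a constant fraction of the time.

\section{Mitigating Clipping Bias with Perturbation}\label{sec:perturb}

The correction of \citet{chen} replaces each term $\clip(\nabla f_i(x_t))$ in \eqref{eq:alg} by $\clip(\nabla f_i(x_t)+k\zeta_{t,i})$, with independent $\zeta_{t,i}\sim\mathcal N(0,I)$. Each term still has norm at most $c$, so the same $\nu$ gives privacy. In their Theorem 6 the descent term carries the factor $\Pb(\|k\zeta\|<c/4)$, which is of order $k^{-d}$, while the bias is of order $k^{-2}$. The following bound removes the exponential dependence on $d$.

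\begin{theorem}\label{thm:perturb}
Let $k>0$ and $R=\max\{c,k\sqrt d\}$. For $\xi\sim p\in\cP(s,\sigma)$, an independent $\zeta\sim\mathcal N(0,I)$, and every $g\in\R^d$,
\begin{equation}\label{eq:perturb}
\E\langle g,\clip(g+\xi+k\zeta)\rangle\ge\frac{c\|g\|^2}{2R+\sigma+\|g\|}-\frac{c\,s\sigma}{R^2}\|g\| .
\end{equation}
When $\xi=0$, the left side is at most $c\|g\|^2/\max\{R,\|g\|\}$. If $p_x\in\cP(s,\sigma)$ for all $x$ and $R\ge2\sigma$, the perturbed algorithm with step size \eqref{eq:step} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|\le\frac{5s\sigma}R+2\Delta+\sqrt{5R\Delta}.
\]
\end{theorem}

Without data noise, the descent term is thus determined within a factor of three. For large $k$ it is of order $c\|g\|^2/(k\sqrt d)$, which agrees with the simulated values in Table 1 of \citet{chen}. For any $c\le R_*:=2\sigma+(s^2\sigma^2/\Delta)^{1/3}$, the choice $k=R_*/\sqrt d$ gives error
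\[
O\big(\Delta+\sqrt{\sigma\Delta}+(s\sigma\Delta)^{1/3}\big),
\]
which tends to zero with $\Delta$.

\section{Conclusion and Future Work}

The trace and the largest eigenvalue of the noise covariance determine the worst-case clipping floor of DP-SGD at every threshold. Noise that is spread over many directions has a small floor even if it is far from symmetric. If the clipped noise also has mean zero and is not concentrated near one line, the floor disappears.

Our lower bounds concern the floor of this algorithm. We do not claim that the terms in $\Delta$ are optimal, or that other private algorithms have the same floor. It remains to find a private selection rule that attains \eqref{eq:best}, and to measure $r$, $\theta$ and $\eta$ during practical training.

\appendix

\section{Proof of Lemma \ref{lem:descent}}

Write $A_t=A(\nabla f(x_t),p_{x_t})$. Smoothness, $\|g_t\|\le c$ and the independence of $Z_t$ give
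\[
\alpha A_t\le\E[f(x_t)-f(x_{t+1})\mid x_1,\dots,x_t]+\tfrac12G\alpha^2(c^2+d\nu^2).
\]
Multiply by $\mathbf 1_{\{t<\tau\}}$, which is determined by $x_1,\dots,x_t$, take expectations, and sum over $t\le T$. The differences telescope to $f(x_1)-f(x_{\min\{\tau,T+1\}})\le D_f$. After division by $\alpha T$, the bound is $D_f/(\alpha T)+\frac12G\alpha(c^2+d\nu^2)=c\Delta$. \qed

\section{Proof of Theorem \ref{thm:angle}}

Let $b=\langle u,\xi\rangle$ and $\rho=\|\xi-bu\|$, so that $\omega=1-b^2/M^2$. Define
\begin{equation}\label{eq:phi}
\phi_\rho(z)=\frac{cz}{\max\{c,\sqrt{z^2+\rho^2}\}} .
\end{equation}
This function is Lipschitz. Its derivative is $1$ where $z^2+\rho^2<c^2$ and $c\rho^2(z^2+\rho^2)^{-3/2}$ where $z^2+\rho^2>c^2$, so it is nondecreasing. The left side of the theorem equals $yI$, where $I=\phi_\rho(b+y)-\phi_\rho(b)\ge0$.

\xhdr{When $\|\xi\|\ge c$.} The first entry of $\Gamma$ is nonpositive, and $\omega=\rho^2/M^2$. For almost every $z\ge0$ we have $\phi_\rho'(b+z)\ge c\rho^2/(M+z)^3$. Outside the clipping ball this follows from $\|\xi+zu\|\le M+z$, and inside it follows from $c\rho^2\le M^3$. Integrating over $[0,y]$,
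\[
I\ge\frac{c\rho^2}2\Big(\frac1{M^2}-\frac1{(M+y)^2}\Big)=\frac{c\,\omega\,y(2M+y)}{2(M+y)^2}\ge\frac{c\,\omega\,y}{2(M+y)} .
\]

\xhdr{When $\|\xi\|<c$.} Let $h=\min\{y,c-\|\xi\|\}$. Neither $\xi$ nor $\xi+hu$ is clipped, so monotonicity gives $I\ge h$. This is the first entry.

For the second entry, suppose first that $b+y<0$. Then $\|\xi+g\|\le\|\xi\|$, so $I=y$, which suffices. If $b+y\ge0$, put $\rho'=\sqrt{c^2-b^2}\ge\rho$. Then $\phi_\rho(b+y)\ge\phi_{\rho'}(b+y)$ and $\phi_\rho(b)=b=\phi_{\rho'}(b)$. The pair $(b,\rho')$ has norm $c$ and the same $M$ and $\omega$, so the previous case applies to it. \qed

\section{Proof of Theorem \ref{thm:moment}}

\subsection{Reduction to two kinds of examples}

\begin{lemma}\label{lem:sign}
Let $Y$ be a random vector with mean $yu$, where $y>0$ and $\|u\|=1$. Suppose that $\operatorname{Var}\langle u,Y\rangle\le s^2$, $\E\|Y-yu\|^2\le\sigma^2$ and $\E\langle u,\clip(Y)\rangle\le0$. Then
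\[
y^2\max\{y,4c\}\le s^2\sigma\qquad\text{and}\qquad4cy\le s\sigma .
\]
Equivalently, $y\le\beta$.
\end{lemma}

\begin{proof}
Let $X=\langle u,Y\rangle$, $N=\|Y\|$ and $\cE=\{X>0,\ N>c\}$. On $\cE$ we have $Xw(Y)=cX/N>0$. On its complement we have $Xw(Y)\ge\max\{X,-c\}$. Since $\E X>0\ge\E[Xw(Y)]$, it follows that $0<\Pb(\cE)<1$. Define
\[
P=\E[X;\cE],\quad q=\frac{P^2}{\E[X^2;\cE]},\quad \pi=1-q,\quad h=\frac Pq,\quad
\ell=\sqrt{\frac{\E[N^2;\cE]}q},\quad a=\frac{P-y}\pi .
\]
Cauchy--Schwarz gives $q\le\Pb(\cE)$, so $\pi\ge\Pb(\cE^c)>0$. By construction,
\[
\E[X^2;\cE]=qh^2,\qquad \ell\ge h,\qquad \E[X;\cE^c]=-\pi a,\qquad q(h+a)=y+a .
\]
Two more applications of Cauchy--Schwarz give
\[
\E[X/N;\cE]\ge\frac{P^2}{\E[XN;\cE]}\ge\frac{P^2}{qh\ell}=\frac P\ell .
\]
Also $\E[Xw(Y);\cE^c]\ge-\pi\min\{a,c\}$. The hypothesis therefore implies
\begin{equation}\label{eq:constraint}
cP\le\pi\ell\min\{a,c\}.
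\end{equation}
In particular $a>0$, and so $P=y+\pi a\ge y$.

Next, $\E[N^2;\cE^c]\ge\E[X^2;\cE^c]\ge(\pi a)^2/\Pb(\cE^c)\ge\pi a^2$. Hence
\begin{align}
s^2&\ge s_0^2:=qh^2+\pi a^2-y^2=\pi q(h+a)^2=\frac{\pi(y+a)^2}q,\label{eq:s}\\
\sigma^2&\ge q\ell^2+\pi a^2-y^2=s_0^2+q(\ell^2-h^2).\label{eq:sigma}
\end{align}

For the first claim, \eqref{eq:constraint} gives $P\le\pi\ell$, and also $P=qh\le q\ell$. Thus $y^2\le\pi q\ell^2$, and \eqref{eq:sigma} yields $\sigma\ge q\ell$. By \eqref{eq:s} and \eqref{eq:constraint},
\[
s^2\sigma\ge\pi\ell(y+a)^2\ge y(y+a)^2\max\{1,c/a\}\ge\max\{y^3,4cy^2\}.
\]

For the second claim, \eqref{eq:sigma} and $\ell\ge h$ give $\sigma^2\ge\ell^2\min\{s_0^2/h^2,q\}$. Therefore $s\sigma\ge\ell\min\{s_0^2/h,\sqrt q\,s_0\}$. By the AM--GM inequality,
\[
\frac{s_0^2}h=\frac{\pi(y+a)^2}P\ge\frac{4\pi ay}P,\qquad
\sqrt q\,s_0=\frac{\sqrt\pi\,(y+a)(y+\pi a)}P\ge\frac{4\pi ay}P .
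\]
So $s\sigma\ge4y\cdot\pi\ell a/P\ge4cy$ by \eqref{eq:constraint}.
\end{proof}

Theorem~\ref{thm:moment} is trivial for $g=0$. For the rest of its proof, write $g=yu$ with $y>0$ and $\|u\|=1$, and put
\[
Y=g+\xi,\qquad \psi=\E\langle u,\clip(Y)\rangle=A(g,p)/y,\qquad L=K+y,\qquad B=\max\{c,y\}.
\]

\subsection{When the gradient is above the floor}

Let $y>\beta$. Lemma~\ref{lem:sign} gives $\psi>0$. We obtain a quantitative bound by adding just enough mass at $-g$ to cancel the drift. Put
\[
\lambda=\frac{\psi}{\psi+\min\{y,c\}} .
\]
Since $\lambda y\le\psi B/c$, part 1 follows from
\begin{equation}\label{eq:goal}
y-\beta\le28\lambda yL/B .
\end{equation}
This is clear if $\lambda\ge1/2$, so assume $\lambda<1/2$.

Let $Y'$ equal $-g$ with probability $\lambda$, and be distributed as $Y$ otherwise. Then $\E\langle u,\clip(Y')\rangle=0$ and $\E Y'=y'u$, where $y'=(1-2\lambda)y>0$. Lemma~\ref{lem:sign} applies to $Y'$ with
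\[
s'^2=s^2+e,\qquad\sigma'^2=\sigma^2+e,\qquad e=4\lambda(1-\lambda)y^2\le\min\{y^2,4\lambda y^2\}.
\]

Let $\chi(z)=z^2\max\{z,4c\}$, and let $\beta_0$ be the smaller of the first two entries of $\beta$. Then $\chi(\beta_0)=s^2\sigma$ and $\beta_0\le\sigma$. Using $\sigma'-\sigma\le e/(2\sigma)$ and $s\le\sigma\le\sigma'\le\sigma+y$, we get
\[
(1-6\lambda)\chi(y)\le\chi(y')\le s'^2\sigma'\le s^2\sigma+\tfrac32e\sigma'\le\chi(\beta_0)+6\lambda y^2L .
\]
If $y>\beta_0$, then $\chi(\beta_0)\le(\beta_0/y)\chi(y)$. Dividing by $\chi(y)\ge y^2B$ gives
\begin{equation}\label{eq:beta0}
y-\beta_0\le6\lambda y(1+L/B)\le12\lambda yL/B .
\end{equation}
This inequality is trivial if $y\le\beta_0$. It proves \eqref{eq:goal} when $\beta=\beta_0$. It also proves \eqref{eq:goal} when $y\ge2\sigma$, since then $y\le2(y-\beta_0)$.

In the remaining case, $y<2\sigma$ and $\beta=s\sigma/(4c)<\frac s2\sqrt{\sigma/c}$. Thus $\sigma<4c$ and $s^2+\sigma^2+e\le6\sigma^2\le96c^2$. The second claim of Lemma~\ref{lem:sign} gives
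\[
(1-4\lambda)y^2\le y'^2\le\frac{s^2\sigma^2+e(s^2+\sigma^2+e)}{16c^2}\le\beta^2+24\lambda y^2 .
\]
Hence $y-\beta\le(y^2-\beta^2)/y\le28\lambda y$, which proves \eqref{eq:goal}. \qed

\subsection{The bound for all gradients}

Let $b=\langle u,\xi\rangle$ and $X=y+b$, so that $\psi=\E[Xw(Y)]$.

\xhdr{Case $c\le\sigma$.} Put $P=\E X_+\ge y$. We have $c/w(Y)\le c+y+\|\xi\|$ and $\E[X_+\|\xi\|]\le\sigma(y+s)$. By Cauchy--Schwarz and monotonicity in $P$,
\[
\E[X_+w(Y)]\ge\frac{P^2}{\E[X_+/w(Y)]}\ge\frac{cP^2}{(c+y)P+\sigma(y+s)}\ge\frac{cy^2}{L(y+s)}\ge\frac{c(y-s)}L .
\]
For the negative part, $4yX_-\le b^2$ and $X_-w(Y)\le c\mathbf 1_{\{X<0\}}$. Cantelli's inequality gives $\Pb(X<0)\le s^2/(s^2+y^2)\le s/(2y)$. With $Q=\min\{s^2,cs\}$, it follows that $y\E[X_-w(Y)]\le Q/2$. Since $y(y-s)\ge(y^2-s^2)/2$ and $cs^2/L\le Q$,
\[
A(g,p)\ge\frac c2H_K(y)-Q .
\]
In this case $\gamma^2=\sigma Q/c$ and $K\le2\sigma$, so $Q\le2c\gamma^2/K$. This proves part 2.

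\xhdr{Case $c>\sigma$.} Now $\gamma=s\sigma/c$. As in the covariance argument of \citet{minsker}, write
\[
\psi=y\,\E w(Y)+\E\big[b\,(w(Y)-w(g))\big].
\]
Jensen's inequality gives $\E w(Y)\ge c/L$, and $|w(Y)-w(g)|\le\|\xi\|/B\le3\|\xi\|/L$. Therefore
\[
A(g,p)\ge\frac cL(y^2-3\gamma y)\ge\frac c{2L}(y^2-9\gamma^2)\ge\frac c2\Big(H_K(y)-\frac{9\gamma^2}K\Big).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

The function $H_K$ is increasing and convex on $[0,\infty)$. Solving a quadratic inequality shows that, for $y,h\ge0$ and $0\le\kappa\le1/2$,
\begin{align}
H_K(y)\le h&\ \Longrightarrow\ y\le h+\sqrt{Kh},\label{eq:inv1}\\
H_K(y)\le h+\kappa y&\ \Longrightarrow\ y\le2(h+\kappa K)+\sqrt{2Kh}.\label{eq:inv2}
\end{align}

For \eqref{eq:best}, let $\tau$ be the first time at which $y_t\le\beta$, and let $V=(\min_{t\le T}y_t-\beta)_+$. For $t<\tau$, part 1 of Theorem~\ref{thm:moment} gives $A_t\ge\frac c{28}H_K(y_t-\beta)\ge0$. If $\tau\le T$, then $V=0$. Otherwise $y_t-\beta\ge V$ for all $t\le T$. In both cases,
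\[
\mathbf 1_{\{t<\tau\}}A_t\ge\frac c{28}H_K(V)\qquad\text{for all }t\le T .
\]
Lemma~\ref{lem:descent} and Jensen's inequality give $H_K(\E V)\le28\Delta$. Now apply \eqref{eq:inv1}.

For the other two bounds, let $\bar y=\frac1T\sum_t\E y_t$ and take $\tau=\infty$. Part 2 of Theorem~\ref{thm:moment} and Jensen's inequality give $H_K(\bar y)\le2\Delta+9\gamma^2/K$. Then \eqref{eq:inv1} and $\gamma\le K$ yield \eqref{eq:avg}. In the same way, \eqref{eq:balanced} gives $H_K(\bar y)\le2\theta^{-2}(\Delta+\eta\bar y)$, and \eqref{eq:inv2} yields \eqref{eq:sym}. \qed

\section{Proof of Theorem \ref{thm:lower}}

Write $x^{(j)}$ for the $j$th coordinate of $x$, and put $z=x^{(1)}$ and $z_t=x_t^{(1)}$.

\subsection{The best iterate}

\xhdr{The noise.} Fix $\vartheta>0$, and let $(s_0^2,V)$ be either $(s^2/2,\ \sigma^2/2)$ or $(s^2,\ \sigma^2-s^2)$. Put $\pi=\vartheta^2/(1+\vartheta^2)$ and $\rho^2=(1+\vartheta^2)V$. Let
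\[
\xi=\begin{cases}-(s_0/\vartheta)e_1&\text{with probability }\pi,\\
s_0\vartheta e_1\pm\rho e_j&\text{with probability }1-\pi,\end{cases}
\]
where the sign and $j\in\{2,\dots,d\}$ are uniform. This law has mean zero and diagonal covariance with entries $s_0^2$ and $V/(d-1)$. Since $\sigma^2\le ds^2$, both choices of $(s_0^2,V)$ put it in $\cP(s,\sigma)$.

For $y>0$, set $a=s_0/\vartheta-y$, $X=y+s_0\vartheta$ and $N=\sqrt{X^2+\rho^2}$. If $a>0$, then
\[
\psi:=\E\langle e_1,\clip(ye_1+\xi)\rangle\le(1-\pi)\big(cX/N-\vartheta^2\min\{a,c\}\big).
\]
So $\psi<0$ whenever
\begin{equation}\label{eq:neg}
a>0\qquad\text{and}\qquad X\max\{1,c/a\}<\vartheta^2N .
\end{equation}

\xhdr{All parameters.} Take the first choice of $(s_0^2,V)$, with $y=\beta/4$ and $\vartheta=s_0/(2y)$. Then $a=y$ and $X=y(1+2\vartheta^2)$, so \eqref{eq:neg} becomes
\[
(2+8y^2/s^2)\max\{y,c\}<N .
\]
The definition of $\beta$ gives $y^2\max\{y,c\}\le s^2\sigma/64$, $2y\le\sigma/2$ and $2c\le s\sigma/(8y)\le\vartheta\sigma/2$. The left side is therefore at most $\frac58\sigma\max\{1,\vartheta\}$. On the other hand, $N\ge\rho\ge\sigma\max\{1,\vartheta\}/\sqrt2$, so \eqref{eq:neg} holds.

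\xhdr{The three limiting regimes.} Take the second choice, for which $N^2\ge\vartheta^2\sigma^2+\sigma^2-s^2$. Let $\beta_1,\beta_2,\beta_3$ be the three entries of $\beta$, and fix $\lambda\in(0,1)$. The asymptotics below are taken as the stated ratios tend to infinity.
\begin{itemize}
\item[(i)] Let $y=\lambda\beta_1$ and $\vartheta=s/\beta_1\to0$. Eventually $a=(1-\lambda)\beta_1\ge c$. Also $X=(\lambda+o(1))\beta_1$ and $\vartheta^2N\ge(1-o(1))\beta_1$.
\item[(ii)] Let $y=\lambda\beta_2$ and $\vartheta=s/(2\beta_2)=\sqrt{c/\sigma}\to0$. Here $s/\sigma\to0$ and $\beta_2/c=\frac12(\beta_1/c)^{3/2}\to0$, so eventually $a=(2-\lambda)\beta_2\le c$. Then $Xc/a=c(\lambda+2\vartheta^2)/(2-\lambda)$, while $\vartheta^2N\ge(1-o(1))c$.
\item[(iii)] Let $y=\lambda\beta_3$ and $\vartheta=s/(2\beta_3)=2c/\sigma\to\infty$. Eventually $a=(2-\lambda)\beta_3\le c$. Again $Xc/a=c(\lambda+2\vartheta^2)/(2-\lambda)$, while $\vartheta^2N\ge\vartheta^3\sigma=2c\vartheta^2$.
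\end{itemize}
In each regime \eqref{eq:neg} eventually holds, with $y\ge\lambda\beta$.

\xhdr{The instance.} The inequalities in \eqref{eq:neg} are strict, so we may perturb $\vartheta$ to make $\pi$ rational. The noise law is then uniform on a finite list $(\xi_i)$. Let
\[
f_i(x)=F(z)+\langle\xi_i,x\rangle,\qquad F'(z)=\max\{-y,\min\{z,y\}\},\qquad x_1=2ye_1 .
\]
Each loss is convex, and $f(x)=F(z)$ is $1$-smooth and bounded below.

While $z_t\ge y$, the true gradient is $ye_1$ and the increment $z_{t+1}-z_t$ has conditional mean $\alpha|\psi|$. By Hoeffding's lemma, the centered increment is sub-Gaussian with variance proxy $\alpha^2(c^2+\nu^2)$. Let $\kappa=2|\psi|/(\alpha(c^2+\nu^2))$. Then $e^{-\kappa z_t}$, stopped when $z_t$ first falls below $y$, is a supermartingale. The maximal inequality gives $\Pb(\exists t:z_t<y)\le e^{-\kappa y}$. Thus, for every $T$,
\[
\E\min_{t\le T}\|\nabla f(x_t)\|\ge y(1-e^{-\kappa y}).
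\]
Under \eqref{eq:limit} we have $\kappa\to\infty$, which proves part 1. \qed

\subsection{A random iterate}

Suppose first that $\sigma<12\max\{s,c\}$. Then
\[
\gamma\le s\sqrt{\sigma/\max\{s,c\}}\le12^{1/6}\beta_1 .
\]
Since always $\gamma\le2\beta_2$ and $\gamma\le4\beta_3$, we have $\gamma\le4\beta$, and part 1 suffices.

Now assume $\sigma\ge12\max\{s,c\}$, and let $b=\min\{s,c\}$. Then
\[
\gamma^2=s\sigma b/c,\qquad\gamma>s,\qquad cs/\sigma\le b/12 .
\]

\xhdr{The landscape.} For a large number $D$, choose smooth functions $F$ and $\varrho$ on $\R$ with a common period. One period consists of the following pieces.
\begin{itemize}
\item A descent of length $D/\gamma$, on which $F'=-\gamma$ and $\varrho=\sigma/2$.
\item An ascent, on which $F'=s/4$ and $\varrho=0$.
\item Two transitions, whose shapes do not depend on $D$. On them $-\gamma\le F'\le s/4$ and $0\le\varrho\le\sigma/2$, and $\varrho>0$ only where $F'=-\gamma$.
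\end{itemize}
The length of the ascent is chosen to make $F$ periodic, so it is $4D/s+O(1)$ as $D\to\infty$. With $\phi$ as in \eqref{eq:phi}, define the periodic Lipschitz function
\[
h(z)=-\tfrac12\phi_{\sigma/2}\big(F'(z)+s/2\big)-\tfrac12\phi_{\varrho(z)}\big(F'(z)-s/2\big).
\]
It will be the mean velocity of $z_t$. Where $\varrho=0$, monotonicity of $\phi$ gives
\[
h\ge\frac12\min\Big\{\frac s4,c\Big\}-\frac{3cs}{4\sigma}\ge\frac b{16}.
\]
Where $F'=-\gamma$, both arguments of $\phi$ are negative, so $h>0$. Thus $h$ is positive everywhere. On the descent, $h\le2c\gamma/\sigma$.

It follows that $\int dz/h$ is at most $64D/(sb)+O(1)$ over the ascent and the transitions. Over the descent it is at least $D\sigma/(2c\gamma^2)=D/(2sb)$. Integrating over one period, we get
\[
\mu:=\frac{\int|F'(z)|\,dz/h(z)}{\int dz/h(z)}\ge\Big(\frac1{129}-o(1)\Big)\gamma .
\]
Fix $D$ so that $\mu>\gamma/130$. From now on, the constants in $O(\cdot)$ may depend on $F,\varrho,s,\sigma,c$, but not on the run or on the integer $J$ introduced next.

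\xhdr{The losses.} Choose smooth functions $\Lambda_1,\dots,\Lambda_J$ on $\R$ with $|\Lambda_l|\le1/J$ and $|\Lambda_l'|\le1$, such that at every point $|\Lambda_l'|=1$ for all but at most one $l$. Shifted triangular waves of small period have these properties once their corners are rounded on disjoint intervals. For each $\varsigma\in\{\pm1\}$, $j\in\{2,\dots,d\}$ and $l\le J$, include the two losses
\[
F(z)+\frac s2z+\varsigma\frac\sigma2x^{(j)}
\qquad\text{and}\qquad
F(z)-\frac s2z+\varsigma\varrho(z)\Lambda_l(x^{(j)}).
\]
The average of all losses is $f(x)=F(z)$, which is bounded and has a Lipschitz gradient. The two noise vectors are
\[
\frac s2e_1+\varsigma\frac\sigma2e_j
\qquad\text{and}\qquad
-\frac s2e_1+\varsigma\varrho(z)\Lambda_l'(x^{(j)})e_j+\varsigma\varrho'(z)\Lambda_l(x^{(j)})e_1 .
\]
The last term is $O(1/J)$ uniformly in $x$. Without it the covariance is diagonal. Its first entry is $s^2/4$, its other entries are at most $\sigma^2/(4(d-1))\le s^2/2$, and its trace is at most $\sigma^2/2$. So $p_x\in\cP(s,\sigma)$ for all $x$ once $J$ is large.

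Clipping is $1$-Lipschitz and bounded, and for each $j$ at most one index $l$ has $|\Lambda_l'(x^{(j)})|\ne1$. Therefore, uniformly in $x_t$,
\[
\E[z_{t+1}-z_t\mid x_t]=\alpha\big(h(z_t)+O(1/J)\big),\qquad
\E[(z_{t+1}-z_t)^2\mid x_t]\le\alpha^2(c^2+\nu^2).
\]

\xhdr{The time average.} We use the standard Poisson-equation argument. Let $U'=(|F'|-\mu)/h$. This function is periodic and Lipschitz, and its integral over a period is zero by the definition of $\mu$. Hence $U$ is bounded, and Taylor's formula gives
\[
\E[U(z_{t+1})-U(z_t)\mid x_t]=\alpha\big(|F'(z_t)|-\mu+O(1/J)\big)+O\big(\alpha^2(c^2+\nu^2)\big).
\]
Taking expectations, summing and dividing by $\alpha T$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|=\mu+O\Big(\frac1J+\frac1{\alpha T}+\alpha(c^2+\nu^2)\Big).
\]
Fix $J$ so large that the first error term is less than $\mu-\gamma/130$. The other two vanish under \eqref{eq:limit}, which proves part 2. \qed

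\section{Proof of Theorem \ref{thm:perturb}}

Regard $\R^d$ as a subspace of $\R^{d+2}$, and define $w$ there by the same formula. Let $\zeta'$ be standard Gaussian in $\R^{d+2}$, and put $\bar w(z)=\E w(z+k\zeta')$ for $z\in\R^d$. We use two classical facts about noncentral chi-square laws \citep[see][]{judge}:
\begin{equation}\label{eq:gauss}
\E\clip(z+k\zeta)=\bar w(z)\,z,\qquad \E\|z+k\zeta'\|^{-2}\le\frac1{k^2d}.
\end{equation}

For completeness, we derive them. Let $J$ be Poisson with mean $\lambda=\|z\|^2/(2k^2)$. Then $\|z+k\zeta\|^2/k^2$ has law $\chi^2_{d+2J}$, and $\|z+k\zeta'\|^2/k^2$ has law $\chi^2_{d+2+2J}$. The inequality follows from $\E[1/\chi^2_{j+2}]=1/j$.

For the identity, let $w_0(z)=\E w(z+k\zeta)$. Differentiating the Poisson mixture in $\lambda$ gives $k^2\nabla w_0(z)=(\bar w(z)-w_0(z))z$. Differentiating the Gaussian density gives $k^2\nabla w_0(z)=\E\clip(z+k\zeta)-w_0(z)z$. Comparing the two proves \eqref{eq:gauss}.

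Almost everywhere, $\|\nabla w(z)\|\le c/\max\{c,\|z\|\}^2$. By \eqref{eq:gauss},
\[
\E\max\{c,\|z+k\zeta'\|\}^{-2}\le R^{-2}.
\]
Hence $\bar w$ is $(c/R^2)$-Lipschitz, and Cauchy--Schwarz gives $\bar w\le c/R$. The identity in \eqref{eq:gauss} also gives $\bar w(g)\|g\|\le c$. These last two inequalities prove the upper bound for $\xi=0$.

Now write $g=yu$ with $\|u\|=1$. Since $c^2+k^2(d+2)\le4R^2$,
\[
\E\max\{c,\|g+\xi+k\zeta'\|\}\le2R+\sigma+y .
\]
Jensen's inequality then gives $\E\bar w(g+\xi)\ge c/(2R+\sigma+y)$. By \eqref{eq:gauss}, $\E\xi=0$ and the same covariance argument as before,
\begin{align*}
\E\langle u,\clip(g+\xi+k\zeta)\rangle
&=y\,\E\bar w(g+\xi)+\E\big[\langle u,\xi\rangle(\bar w(g+\xi)-\bar w(g))\big]\\
&\ge\frac{cy}{2R+\sigma+y}-\frac{c\,s\sigma}{R^2}.
\end{align*}
Multiplying by $y$ proves \eqref{eq:perturb}.

The perturbed update also has $\|g_t\|\le c$. So Lemma~\ref{lem:descent} holds for it, with the left side of \eqref{eq:perturb} in place of $A$. By Jensen's inequality,
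\[
H_{2R+\sigma}(\bar y)\le\Delta+\frac{s\sigma}{R^2}\bar y .
\]
If $R\ge2\sigma$, then $s\sigma/R^2\le1/4$ and $2R+\sigma\le5R/2$. Applying \eqref{eq:inv2} with $2R+\sigma$ in place of $K$ gives the convergence bound. \qed

\end{document}
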